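# Limits of Monotone Reformulations of the Distributionally Robust Chance Constrained Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosal and Wiesemann showed that the distributionally robust chance constrained vehicle routing problem reduces to its deterministic counterpart under marginalized moment ambiguity sets, but in general not under first-order or covariance ambiguity sets. We ask how closely richer deterministic models can approximate it, measuring the error by the factor by which the vehicle capacity may be exceeded. With $n$ customers and risk tolerance $\epsilon$, a single demand vector attains the factor $\min\{\sqrt n,1/\epsilon\}$. We prove that, in the worst case, this is optimal up to a factor $O(\log^4 n)$ among all polynomial-size models that test each route through nondecreasing operations of bounded arity. If $\epsilon\le n^{-1/2}$, such a model can require size $\exp(\Omega(n^{\delta/2}/\log n))$ to attain the factor $n^{1/2-\delta}$, under either type of ambiguity set. For covariance ambiguity sets and every fixed $\epsilon$, an exact model can require size $\exp(\Omega(n^{1/4}/\log n))$, and a scenario model can require $\exp(\Omega(n))$ scenarios to attain any constant factor below $1/\epsilon$. The bounds are unconditional, although route feasibility can be checked in polynomial time.

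**Keywords:** vehicle routing, distributionally robust optimization, chance constraints, monotone circuits.

## 1 Introduction

The capacitated vehicle routing problem (CVRP) asks for minimum cost routes that serve a set of customers without overloading any vehicle. Solvers for the deterministic problem are highly developed, and many of them also handle several capacities, several vehicle types and other resources that accumulate along a route. When demands are uncertain, it is therefore attractive to encode the uncertainty in such deterministic features.

Ghosal and Wiesemann (2020), henceforth GW, require each route to respect the capacity with probability at least $1-\epsilon$ under every distribution in a moment ambiguity set. If the ambiguity set describes each customer separately, their problem is a deterministic CVRP with modified demands (GW, Corollary 1). For first-order and covariance ambiguity sets, they give four-customer instances that no demand vector reproduces (GW, Theorems 4 and 6). They then obtain simple formulas for special cases (GW, Corollaries 2–4), and otherwise evaluate a route by solving a convex program (GW, Theorems 5 and 7).

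These counterexamples exclude one capacity constraint and zero error. They leave open whether a few more resources or a small tolerance would suffice, and whether the convex programs could be replaced by formulas like those of the special cases. There are positive results in this direction. Pessoa et al. (2021) reformulate the robust CVRP with knapsack uncertainty as a heterogeneous deterministic problem, whose size can grow exponentially with the number of knapsack constraints. Dinh et al. (2018) use knapsack relaxations of chance constraints for pricing. The later framework of Ghosal et al. (2024) addresses the different question of when branch-and-cut applies.

We study all models that test a route through a sequence of nondecreasing operations. In complexity theory these are called monotone real circuits (Pudlák, 1997). Exponential monotone lower bounds are known for tractable problems. For Boolean circuits, recent examples include bipartite matching (Cavalar et al., 2025; Rao, 2026) and linear algebraic tests (Sheshadri, 2026; Cavalar et al., 2026), and Oliveira and Pudlák (2019) compare monotone circuits with linear programs. We do not improve the size exponents in that literature. Our concern is the approximation factor, for which existing examples are insufficient:

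- The clique number is hard to approximate monotonically (Alon and Boppana, 1987; Błasiok and Meierhöfer, 2025), but it is not subadditive, whereas our route loads are.
- The matching number can arise as a route load, but it is too easy to approximate (Remark 1).
- Lower bounds for sketching subadditive functions (Badanidiyuru et al., 2012) count functions of superpolynomial description length, whereas our ambiguity sets have $O(n^2)$ parameters.

Write $\Gamma=\min\{\sqrt n,1/\epsilon\}$. A single demand vector approximates every instance within the factor $\Gamma$, which is essentially known (see Section 3). Our contributions show how little this can be improved in the worst case.

1. For covariance ambiguity sets and square $n$, the factor $\Gamma$ is exactly optimal for a single demand vector. For fixed $\epsilon$, any constant factor below $1/\epsilon$ requires exponentially many demand scenarios.
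2. Our main result is that no monotone model of polynomial size and bounded fan-in improves on $\Gamma$ by more than $O(\log^4 n)$, for first-order as well as covariance ambiguity sets. When $\epsilon\le n^{-1/2}$, an improvement by $n^\delta$ requires size $\exp(\Omega(n^{\delta/2}/\log n))$.
3. For covariance ambiguity sets and every $\epsilon$, exact monotone models of bounded fan-in require size $\exp(\Omega(n^{1/4}/\log n))$.

Section 2 defines the models. Section 3 treats demand vectors and scenarios, Section 4 treats general monotone models, and Section 5 concludes. Proofs of the numbered results are in the appendix. Results of GW are numbered as in their preprint of April 12, 2019.

**Notation.** The customer set is $V=\{1,\dots,n\}$ with $n\geq 2$. We write $a(S)=\sum_{i\in S}a_i$ and denote the indicator vector of $S$ by $\mathbf 1_S$. Vector inequalities hold component-wise. Logarithms have base 2.

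## 2 Monotone Models of the Distributionally Robust CVRP

An instance has $m$ vehicles of capacity $Q$, a risk tolerance $\epsilon\in(0,1)$ and a moment ambiguity set

$$
\mathcal P=\{\mathbb P:\ \mathbb P[\tilde q\in\mathcal Q]=1,\ \ \mathbb E_{\mathbb P}[\tilde q]=\mu,\ \ \mathbb E_{\mathbb P}[\varphi_j(\tilde q)]\le\sigma_j\ \ \forall j\in J\}.\tag{1}
$$

Here $\mathcal Q\subset\mathbb R^n_+$ is a compact box with $\mu$ in its interior, and each $\varphi_j:\mathbb R^n\to\mathbb R$ is convex with $\varphi_j(\mu)\le\sigma_j$. The index set $J$ may be infinite.

A *first-order* ambiguity set imposes $\mathbb E_{\mathbb P}[\sum_{i\in S_j}|\tilde q_i-\mu_i|]\le\nu_j$ for finitely many customer subsets $S_j$. A *covariance* ambiguity set imposes $\mathbb E_{\mathbb P}[(y^\top(\tilde q-\mu))^2]\le y^\top\Sigma y$ for all $y\in\mathbb R^n$, where $\Sigma\succ0$.

The load of a customer set is its worst-case value-at-risk,

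$$
\rho(S)=\sup_{\mathbb P\in\mathcal P}\ \inf\{x:\ \mathbb P[\tilde q(S)\le x]\ge1-\epsilon\}.
$$

A *route set* partitions $V$ into $m$ nonempty routes. It is *feasible* if $\rho(R)\le Q$ for each of its routes $R$, which is equivalent to the distributionally robust chance constraints. We consider only instances that have a feasible route set.

The following description of $\rho$ is a version of the two-point property in GW, Proposition 1.

**Lemma 1.** *Write $q'=(\mu-\epsilon q)/(1-\epsilon)$. Then $\rho(S)=\max\{q(S):q\in\mathcal D\}$, where*

$$
\mathcal D=\{q\in\mathcal Q:\ q'\in\mathcal Q,\ \ \epsilon\varphi_j(q)+(1-\epsilon)\varphi_j(q')\le\sigma_j\ \ \forall j\in J\}.
$$

*The set $\mathcal D$ is compact and convex, and $\mu\in\mathcal D\subseteq[0,\mu/\epsilon]$.*

In particular, $\rho$ is nondecreasing and subadditive. We now describe the models that may replace it.

**Definition 1.** A *monotone model* of size $s\ge2$ and fan-in $d\ge2$ is a sequence of at most $s$ operations. Each operation applies a nondecreasing, nonnegative function to at most $d$ nonnegative arguments. An argument is a constant, an indicator $\mathbf 1[i\in S]$, or the result of an earlier operation. The final result is denoted by $h(S)$. The model *accepts* a route set if $h(R)\le Q$ for each of its routes $R$.

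The functions in this definition are arbitrary. They may depend on the instance in any way, and they need not be continuous or efficiently computable.

**Definition 2.** A model has *distortion* at most $\alpha\ge1$ if it accepts every feasible route set, and every route set that it accepts is feasible for capacity $\alpha Q$.

Optimizing over such a model gives routes that cost no more than the true optimum and whose loads are at most $\alpha Q$. Distortion 1 means that the feasible route sets coincide, which is the notion used in Theorems 4 and 6 of GW.

**Example 1 (Capacities and vehicle types).** A deterministic CVRP is the model $h(S)=a(S)$ with $a\ge0$. A *scenario model* $h(S)=\max_{j\le N}a^j(S)$ with $a^j\ge0$ has size $O(nN)$ and fan-in 2. A choice among vehicle types in unlimited supply, each with its own demands and capacities, is a minimum of scenario models after rescaling.

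**Example 2 (The special cases of GW).** The formulas in Corollaries 2 and 3 of GW consist of sums and minima. They are exact models of size $O(n)$ and fan-in 2.

In the setting of their Corollary 4, where $\Sigma$ is diagonal, Lemma 1 and Lagrangian duality give, for a vector $\bar z>0$ determined by $\mathcal Q$, $\mu$ and $\epsilon$,

$$
\rho(S)=\mu(S)+\inf_{t>0}\Big\{\tfrac{1-\epsilon}{\epsilon}\,t+\sum_{i\in S}\psi_i(t)\Big\},\qquad \psi_i(t)=\max_{0\le z\le\bar z_i}\{z-tz^2/\Sigma_{ii}\}.
$$

Each $\psi_i$ is nonnegative, affine up to a breakpoint, and proportional to $1/t$ afterwards. Between consecutive breakpoints, the infimum is a nondecreasing function of three nonnegative sums over $S$: the affine part at the two endpoints and the coefficient of $1/t$. The last interval has no affine part. This yields an exact model of size $O(n^2)$ and fan-in 3.

**Example 3 (Resource extension functions).** Suppose that a label in $\mathbb R^d_+$ is updated along each arc $(i,k)$ by a nondecreasing map $F_{ik}$ (cf. Irnich, 2008), and that a route is accepted if a nondecreasing function of its final label is at most $Q$. Assume the triangle inequality $F_{ik}\le F_{jk}\circ F_{ij}$.

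Since true feasibility ignores the visiting order, restricting attention to routes in increasing customer order cannot increase the distortion. Let $0$ and $n+1$ denote the depot, and set $x_0=1$ and $x_i=\mathbf 1[i\in S]$. The labels then satisfy $y_k=\max_{0\le i<k}x_iF_{ik}(y_i)$, because the triangle inequality makes the last visited node attain the maximum. This is a monotone model of size $O(dn^2)$ and fan-in $\max\{d,2\}$.

## 3 Demand Vectors and Scenario Models

We first record what one demand vector achieves. Let $\omega=\sum_i\rho(\{i\})/Q$, and note that $\omega\le n$.

**Theorem 1.** *For every instance with an ambiguity set of the form (1), there is $a\in\mathbb R^n_+$ such that, for all $S\subseteq V$,*

$$
\rho(S)\le Q\ \Longrightarrow\ a(S)\le Q\ \Longrightarrow\ \rho(S)\le\min\{\sqrt\omega,1/\epsilon\}\,Q.
$$

*In particular, some deterministic CVRP has distortion at most $\Gamma$.*

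The factor $1/\epsilon$ is Markov's inequality. Given Lemma 1, the factor $\sqrt n$ also follows from the ellipsoidal approximations of Goemans et al. (2009) and Badanidiyuru et al. (2012). We include a short proof, based on the logarithmic maximization of Csiszár et al. (1990), because it gives the instance-dependent factor $\sqrt\omega$.

The next result shows that the benchmark $\Gamma$ is exact.

**Theorem 2.** *Fix $\epsilon\in(0,1)$.*

*(i) If $n=k^2$ for an integer $k\ge2$ and $\alpha<\Gamma$, then there is a covariance instance with $n$ customers on which every deterministic CVRP has distortion greater than $\alpha$.*

*(ii) If $1\le\alpha<1/\epsilon$, then there are $\gamma>0$ and covariance instances with arbitrarily large $n$ on which every scenario model of distortion at most $\alpha$ has at least $e^{\gamma n}$ scenarios.*

Thus, at a fixed risk tolerance, subexponentially many scenarios asymptotically offer no better worst-case guarantee than the expected demands. This does not settle our question, because scenario models are weak. Up to an arbitrarily small perturbation, the loads in these instances have short formulas made of sums and minima.

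## 4 General Monotone Models

### 4.1 The Lower Bound

Our main result applies to every monotone model.

**Theorem 3.** *Let $c=2^{-14}$ and $\epsilon\in(0,1)$, and let $u\ge2$ be an integer such that $\Lambda:=(u\log n)^2\le c\sqrt n$.*

*(i) There is a first-order instance with $n$ customers and at most $n$ dispersion constraints on which every monotone model with $d\log s\le u$ has distortion at least $c(\Gamma-1)/\Lambda$.*

*(ii) There is a covariance instance with $n$ customers on which every monotone model with $d\log s\le u$ has distortion at least $1+c(\Gamma-1)/\Lambda$.*

For bounded fan-in and any fixed polynomial size bound, we have $\Lambda=O(\log^4n)$. Theorems 1 and 3 then determine the best worst-case distortion up to this factor. For covariance ambiguity sets, they also determine its excess over 1 up to the same factor, uniformly in $\epsilon$. Larger values of $u$ give exponential size bounds.

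**Corollary 1.** *The following hold for all sufficiently large $n$.*

*(i) Fix $\delta\in(0,1/2)$ and let $\epsilon\le n^{-1/2}$. There are first-order and covariance instances on which every monotone model of fan-in $d$ and distortion at most $n^{1/2-\delta}$ has size $2^{\Omega(n^{\delta/2}/(d\log n))}$.*

*(ii) For every $\epsilon\in(0,1)$, there is a covariance instance on which every monotone model of fan-in $d$ that accepts exactly the feasible route sets has size $2^{\Omega(n^{1/4}/(d\log n))}$.*

Consequently, the convex programs in Theorems 5 and 7 of GW cannot in general be replaced by compact expressions of the kind in Example 2.

### 4.2 Points and Lines

The hard instances come from the affine plane $X=\mathbb F_b^2$, where $b$ is a prime of order $\sqrt n$. It has $b^2$ points and $b^2+b$ lines. Each line has $b$ points, each point lies on $b+1$ lines, and any two points lie on exactly one line.

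We place a customer at each point and limit the demand along each line. A union of few lines then has a small load, although it contains many customers. A much smaller set with few collinear points can have a far larger load. Small monotone models cannot separate these two kinds of sets.

**Proposition 1.** *Let $b\ge64$ be prime, let $u\ge2$ and $\lambda$ be integers with $2^\lambda\ge b^2+b$, and set $L=12u^2\lambda$. Let $h$ be a monotone model on $X$ with $d\log s\le u$. Suppose that $h(U)\le Q$ for every union $U$ of $L$ lines, not necessarily distinct. Then there is $T\subseteq X$ with*

$$
h(T)\le Q,\qquad b/8\le|T|\le b,\qquad |T\cap\ell|\le\lambda\ \text{ for every line }\ell.
$$

The proof uses the approximation method of Razborov (1985), with real-valued approximators as in Pudlák (1997) and robust sunflowers as in Rossman (2014), Alweiss et al. (2021) and Cavalar et al. (2025). The ingredient specific to our setting is Lemma 4 in the appendix. It shows that $j$ random lines cover a member of any sufficiently spread family of $j$-point sets with constant probability. Its proof is a second moment argument (cf. Mossel et al., 2022) that assigns each point to its own line, so that only pairwise incidences matter.

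**Remark 1 (Matchings).** Take the $n=v^2$ edges of $K_{v,v}$ as customers and impose one first-order constraint per vertex. With suitable parameters, the load is the matching number plus a mean term that vanishes as $\epsilon\to0$. The results of Cavalar et al. (2025) and Rao (2026) therefore already exclude small exact Boolean models for very small $\epsilon$.

The matching number cannot give the factor in Theorem 3, however. Sample each vertex with probability $1/(4k)$. A graph with matching number at most $k$ has a vertex cover of size at most $k$, so the sample spans an edge with probability at most $1/4$. If the matching number is at least $32k^2$, this probability exceeds $3/4$. A majority vote over $O(n)$ suitable samples separates the two cases, which gives a factor $O(\min\{k,v/k\})=O(n^{1/4})$ at every threshold $k$.

## 5 Conclusions

The gap that GW found between marginalized and generic ambiguity sets persists under approximation and under much richer deterministic models. In the worst case, monotone models of polynomial size and bounded fan-in improve on one demand vector by at most a polylogarithmic factor. The branch-and-cut scheme of GW is not subject to this bound, because it calls a convex optimization routine to evaluate loads.

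The results have limitations. Theorem 3 is asymptotic, and our instances use wide supports and, in the covariance case, nearly singular matrices. The bounds do not cover nonmonotone operations or additional constraints that couple routes. Finally, when $\epsilon$ is fixed, part (i) of Theorem 3 becomes trivial and the bound in part (ii) tends to 1. We do not know whether polynomial-size monotone models can then attain a constant distortion below $1/\epsilon$. Theorem 2 excludes this only for scenario models.

## Appendix: Proofs

**Proof of Lemma 1.** Compactness, convexity and $\mu\in\mathcal D$ are immediate, and $q'\ge0$ gives $q\le\mu/\epsilon$.

Fix $\mathbb P\in\mathcal P$, and let $x$ be the value-at-risk of $\tilde q(S)$. The event $E=\{\tilde q(S)\ge x\}$ has probability at least $\epsilon$, so $\xi=\epsilon\mathbf 1_E/\mathbb P[E]$ takes values in $[0,1]$ and has mean $\epsilon$. Set $q=\mathbb E[\xi\tilde q]/\epsilon$. Then $q'=\mathbb E[(1-\xi)\tilde q]/(1-\epsilon)$, and both points lie in $\mathcal Q$. Jensen's inequality gives $\epsilon\varphi_j(q)+(1-\epsilon)\varphi_j(q')\le\mathbb E[\varphi_j(\tilde q)]\le\sigma_j$. Thus $q\in\mathcal D$ and $q(S)\ge x$.

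Conversely, fix $q\in\mathcal D$ and $t\in(0,1-\epsilon)$. Place mass $\epsilon+t$ at $q^t=(\epsilon q+tq')/(\epsilon+t)$ and the remaining mass at $q'$. By convexity this distribution lies in $\mathcal P$, and its value-at-risk is at least $q^t(S)$. Letting $t\to0$ gives $\rho(S)\ge q(S)$. ∎

**Proof of Theorem 1.** Lemma 1 gives $\mu(S)\le\rho(S)\le\mu(S)/\epsilon$, so $a=\mu$ attains the factor $1/\epsilon$.

For the other factor, write $\rho_i=\rho(\{i\})>0$, and let $x$ maximize $\sum_i\rho_i\ln x_i$ over

$$
\mathcal K=\{y\in[0,1]^n:\ q^\top y\le Q\ \ \forall q\in\mathcal D\}.
$$

This compact convex set contains a positive vector, so $x>0$. First-order optimality gives $\sum_i\rho_iy_i/x_i\le\sum_i\rho_i=\omega Q$ for all $y\in\mathcal K$. Set $a_i=\rho_i/(\omega x_i)$. If $\rho(S)\le Q$, then $\mathbf 1_S\in\mathcal K$ and hence $a(S)\le Q$.

Now suppose that $a(S)\le Q$, and let $q\in\mathcal D$ and $t=\sqrt\omega/2$. Since $1\le tx_i+1/(4tx_i)$ and $0\le q_i\le\rho_i$,

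$$
q(S)\le t\,q^\top x+\frac1{4t}\sum_{i\in S}\frac{\rho_i}{x_i}\le tQ+\frac{\omega Q}{4t}=\sqrt\omega\,Q.\qquad∎
$$

All lower bound instances use the support $\mathcal Q=[0,\mu/(\epsilon(1-\epsilon))]$ with $\mu>0$. For this support, the conditions $q,q'\in\mathcal Q$ are equivalent to $q\in[0,\mu/\epsilon]$. Since $q'-\mu=-\frac{\epsilon}{1-\epsilon}(q-\mu)$, the remaining conditions that define $\mathcal D$ become

$$
\sum_{i\in S_j}|q_i-\mu_i|\le\frac{\nu_j}{2\epsilon}\quad\forall j\qquad\text{and}\qquad(q-\mu)^\top\Sigma^{-1}(q-\mu)\le\frac{1-\epsilon}{\epsilon}\tag{2}
$$

for first-order and covariance ambiguity sets, respectively.

We need two auxiliary results. The first shows that covariance bounds can emulate linear equations, and the second passes from route sets to individual routes.

**Lemma 2.** *Fix $\mu>0$, a matrix $M$ and $\eta>0$. Let $\mathcal D_0=\{q\in[0,\mu/\epsilon]:Mq=M\mu\}$ and $\rho_0(S)=\max_{q\in\mathcal D_0}q(S)$. There is a covariance ambiguity set with $\rho_0(S)\le\rho(S)\le\rho_0(S)+\eta$ for all $S$.*

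**Proof of Lemma 2.** Let $r$ be the maximum of $\|q-\mu\|_2$ over $[0,\mu/\epsilon]$. For $t>0$, choose $\Sigma^{-1}=\frac{1-\epsilon}{\epsilon}(tM^\top M+r^{-2}I)\succ0$. By (2), the corresponding set $\mathcal D$ is

$$
\{q\in[0,\mu/\epsilon]:\ t\|M(q-\mu)\|_2^2+\|q-\mu\|_2^2/r^2\le1\}.
$$

These compact sets decrease to $\mathcal D_0$ as $t\to\infty$. Hence $\rho(S)$ decreases to $\rho_0(S)$ for each of the finitely many sets $S$. ∎

**Lemma 3.** *Suppose that $V$ is partitioned into blocks $W_1,\dots,W_g$ with $\rho(W_j)\le Q$, that at least two blocks have more than one customer, and that $m=g+1$. Then the instance is feasible. Moreover, if a monotone model has distortion at most $\alpha$, then every nonempty $S$ with $|V\setminus S|\ge g$ satisfies*

$$
\rho(S)\le Q\ \Longrightarrow\ h(S)\le Q\ \Longrightarrow\ \rho(S)\le\alpha Q.
$$

**Proof of Lemma 3.** Splitting a block other than $W_j$ in two gives a feasible route set that contains $W_j$. Thus $h(W_j)\le Q$. By monotonicity, both $h$ and $\rho$ are at most $Q$ on every subset of a block.

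Since $|V\setminus S|\ge g$, the nonempty sets among $W_1\setminus S,\dots,W_g\setminus S$ can be refined into exactly $g$ nonempty sets. Together with $S$, they form a route set. This route set is feasible if and only if $\rho(S)\le Q$, and accepted if and only if $h(S)\le Q$. Both implications now follow from Definition 2. ∎

**Proof of Theorem 2.** Take $g\ge2$ blocks of $k\ge2$ customers, $m=g+1$ and $\mu_i=1/k$. Apply Lemma 2 to the equations $q(W_j)=1$. A union of $L$ blocks then has load at most $L+\eta$.

Let $T$ contain at most one customer from each block, so that $|V\setminus T|\ge g$. Put $\beta=\min\{1,1/(k\epsilon)\}\ge1/k$. Assign demand $\beta$ to each customer in $T$, demand $(1-\beta)/(k-1)$ to the other customers in the same block, and demand $1/k$ to everyone else. This vector lies in $\mathcal D_0$, so

$$
\rho(T)\ge\beta|T|.\tag{3}
$$

*(i)* Let $g=k$ and $Q=1+\eta$, where $\Gamma/(1+\eta)>\alpha$. Suppose that a demand vector $a$ has distortion at most $\alpha$. Lemma 3 gives $a(W_j)\le Q$ for every block. Let $T$ contain a customer of least demand from each block. Then $a(T)\le Q$, whereas (3) gives $\rho(T)\ge\Gamma>\alpha Q$. This contradicts Lemma 3.

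*(ii)* Let $k=\lceil1/\epsilon\rceil$, so that $\beta=1/(k\epsilon)$. Fix a positive integer $r$ with $(kr-1)/(k\epsilon(r+2))>\alpha$. For a large integer $L$, set $g=krL$, $\eta=1$, $Q=L+1$ and $\pi=1/(r+2)$. Form a random set $T$ by selecting each block independently with probability $\pi$ and taking a uniformly random customer from each selected block.

Consider a model with $N$ scenarios and distortion at most $\alpha$, and let $a$ be one of its scenarios. Since $(g-L)k\ge g$, Lemma 3 shows that the $L$ heaviest blocks under $a$ have total weight at most $Q$. Let $\theta$ be the smallest of their weights. If $\theta=0$, then $a(T)\le Q$ always holds. Otherwise, let $Y=\sum_{i\in T}\min\{a_i/\theta,1\}$. Only customers in the $L$ heaviest blocks can have $a_i>\theta$, so

$$
a(T)\le\theta Y+(Q-L\theta).
$$

The variable $Y$ is a sum of $g$ independent terms in $[0,1]$. Each of the $L$ heaviest blocks contributes at most $\pi$ to its mean, and each other block at most $\pi/k$. Hence $\mathbb E[Y]\le\pi(L+g/k)=L-\pi L$. Hoeffding's inequality gives

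$$
\Pr[a(T)>Q]\le\Pr[Y>L]\le p,\qquad p:=e^{-2\pi^2L/(kr)}.
$$

It also gives $\Pr[|T|<\pi(g-L)]\le p$.

If $(N+1)p<1$, then some $T$ satisfies all scenarios and has $|T|\ge\pi(g-L)$. By (3),

$$
\frac{\rho(T)}{Q}\ge\frac{kr-1}{k\epsilon(r+2)}\cdot\frac{L}{L+1}>\alpha
$$

for large $L$, which contradicts Lemma 3. Thus $N\ge1/p-1$. The claim follows because $n=k^2rL$ and $k,r$ are fixed. ∎

For Proposition 1, call a nonempty family $\mathcal A$ of subsets of $X$ *spread* if each $B\subseteq X$ is contained in at most $b^{-|B|}|\mathcal A|$ of its members.

**Lemma 4.** *Let $\mathcal A$ be a spread family of $j$-point sets, $j\ge1$. The union of $j$ independent, uniformly random lines contains a member of $\mathcal A$ with probability at least $1/e$.*

**Proof of Lemma 4.** A random line contains a given point with probability $1/b$. It contains two given distinct points with probability $1/(b^2+b)\le b^{-2}$.

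Let $(x_1,\dots,x_j)$ be a uniformly random ordering of a uniformly random member of $\mathcal A$, and let $(y_1,\dots,y_j)$ be an independent copy. For the random lines $\ell_1,\dots,\ell_j$, define

$$
Z=b^j\,\Pr\nolimits_x[x_i\in\ell_i\text{ for all }i].
$$

Independence of the lines gives $\mathbb E[Z]=1$ and

$$
\mathbb E[Z^2]\le\mathbb E\big[b^{|\{i:\,x_i=y_i\}|}\big]\le\sum_{I\subseteq\{1,\dots,j\}}b^{|I|}\Pr[x_i=y_i\ \ \forall i\in I].
$$

Fix $x$ and a set $I$ with $|I|=t$. The member underlying $y$ contains $\{x_i:i\in I\}$ with probability at most $b^{-t}$. If it does, its ordering puts these points in the prescribed positions with probability $(j-t)!/j!$. Therefore

$$
\mathbb E[Z^2]\le\sum_{t=0}^j\binom jt\frac{(j-t)!}{j!}=\sum_{t=0}^j\frac1{t!}\le e.
$$

The Cauchy–Schwarz inequality gives $\Pr[Z>0]\ge1/e$, and $Z>0$ implies that the lines cover a member of $\mathcal A$. ∎

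**Proof of Proposition 1.** Let $U$ be the union of $L$ independent, uniformly random lines. Let $T$ contain each point independently with probability $1/(4b)$. The $L$ lines split into $6u\lambda$ groups of $2u$ lines. By Lemma 4, every spread family of $j$-point sets with $1\le j\le2u$ satisfies

$$
\Pr[U\text{ contains no member}]\le(1-1/e)^{6u\lambda}\le2^{-3u\lambda}.\tag{4}
$$

A *table* is a family $\mathcal A$ of subsets of $X$ that includes $\emptyset$, together with values $v(A)\ge0$. It represents the nondecreasing function

$$
f(S)=\max\{v(A):\ A\in\mathcal A,\ A\subseteq S\}.
$$

Set $w=\lceil\log s\rceil$, so that $dw\le2u$. Call a table *small* if its sets have at most $w$ points and, for each $j\ge1$, at most $b^j$ of them have exactly $j$ points. Constants and indicators are represented exactly by small tables. We now assign a small table to each operation in turn. The construction does not depend on the realizations of $U$ and $T$.

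*Step 1: Combination.* Consider an operation $F$ whose arguments have been assigned small tables representing $f_1,f_2,\dots$, and let $G(S)=F(f_1(S),f_2(S),\dots)$. Given $S$, take the union $A\subseteq S$ of one maximizing set for each argument. Then $|A|\le2u$ and $G(A)=G(S)$. Since $G$ is nondecreasing, it is represented by the table of all sets with at most $2u$ points, with values $v=G$. This table has at most $(b^2+1)^{2u}\le2^{2u\lambda}$ sets.

*Step 2: Replacement.* Suppose that the current table has more than $b^j$ sets of some size $j\ge1$. Choose an inclusion-maximal $K$ that is contained in more than $b^{j-|K|}$ of these sets. Such a $K$ exists because $\emptyset$ qualifies, and necessarily $|K|<j$. Let $\mathcal B$ consist of the table's $j$-point sets that contain $K$. By maximality, for any nonempty $B$ disjoint from $K$, at most $b^{j-|K|-|B|}<b^{-|B|}|\mathcal B|$ members of $\mathcal B$ contain $B$. Hence $\{A\setminus K:A\in\mathcal B\}$ is spread.

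Delete a member of $\mathcal B$ with the smallest value, say $\theta$. Insert $K$ with value $\theta$, keeping the larger value if $K$ is already present. The represented function does not decrease anywhere. If it increases at $U$, then $K\subseteq U$ and the old value at $U$ is below $\theta$. In that case $U$ contains no member of $\mathcal B$, and hence no set $A\setminus K$ with $A\in\mathcal B$. By (4), this has probability at most $2^{-3u\lambda}$.

Repeat this step as long as possible. Each replacement reduces the sum of the sizes of the sets in the table, so there are at most $2u\cdot2^{2u\lambda}$ replacements.

*Step 3: Truncation.* Delete all sets with more than $w$ points. The resulting table is small, and we assign it to the operation. Truncation does not increase the represented function. It changes the value at $T$ only if $T$ contains a deleted set, which has probability at most

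$$
\sum_{j>w}b^j(4b)^{-j}=4^{-w}/3.
$$

*Step 4: Accumulated errors.* Let $f$ be the function represented by the last table. If no replacement changes a value at $U$, then induction over the nondecreasing operations gives $f(U)\le h(U)$. Since $s\le2^u$, $2u\le2^u$ and $\lambda>2$,

$$
\Pr[f(U)>h(U)]\le s\cdot2u\cdot2^{2u\lambda}\cdot2^{-3u\lambda}<1.
$$

Some realization therefore satisfies $f(\emptyset)\le f(U)\le h(U)\le Q$.

Likewise, if no truncation changes a value at $T$, then $f(T)\ge h(T)$. Hence $\Pr[f(T)<h(T)]\le s4^{-w}/3\le1/6$. Since the last table is small, $\Pr[f(T)>f(\emptyset)]\le\sum_{j\ge1}4^{-j}=1/3$. Together these bounds give $\Pr[h(T)>Q]\le1/2$.

*Step 5: Choice of $T$.* The size of $T$ has mean $b/4$ and variance at most $b/4$. By Chebyshev's inequality, it lies outside $[b/8,b]$ with probability at most $16/b\le1/4$. Some line contains at least $\lambda$ points of $T$ with probability at most

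$$
(b^2+b)\binom b\lambda(4b)^{-\lambda}\le2^\lambda4^{-\lambda}\le1/8.
$$

Since $1/2+1/4+1/8<1$, some $T$ has all three required properties. ∎

**Proof of Theorem 3.** By Bertrand's postulate, choose a prime $b\in[\sqrt n/4,\sqrt n/2]$. Then $2b^2+b+1\le n$. Set

$$
\lambda=\lceil\log n\rceil,\qquad L=12u^2\lambda,\qquad C=1+\frac{\epsilon b}{1-\epsilon},\qquad Q=LC+1,\qquad\tau=\frac b{8\lambda}.
$$

Since $u^2\lambda^2\le4\Lambda$, the hypothesis gives $b\ge2^{10}u^2\lambda^2$. In particular, $b\ge64$, $L\le b/2$ and $\tau\ge4L$. Moreover,

$$
\frac bC=\Big(\frac1b+\frac{\epsilon}{1-\epsilon}\Big)^{-1}\ge\frac12\min\Big\{b,\frac1\epsilon-1\Big\}\ge\frac{\Gamma-1}8.
$$

Using $Q\le2LC$, we obtain

$$
\frac{\tau}{2Q}\ge\frac{b}{384u^2\lambda^2C}\ge\frac{\Gamma-1}{12288\,\Lambda}\ge\frac{c(\Gamma-1)}{\Lambda}.\tag{5}
$$

Identify $b^2$ customers with the points of $X$. As blocks, take $b$ parallel lines and the singletons outside $X$. Thus $g=b+n-b^2$, and we set $m=g+1$.

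A union of $L$ lines has at most $b^2/2$ points, and so does the set $T$ of Proposition 1. Each therefore leaves at least $b+1$ points of $X$ uncovered. It follows that these sets satisfy the cardinality condition of Lemma 3, even after one customer outside $X$ is added.

*(i)* Set $\mu_i=\epsilon/(1-\epsilon)$ for $i\in X$ and $\mu_i=\epsilon$ otherwise. Impose one first-order constraint with bound $2\epsilon$ for each line. By (2),

$$
\mathcal D=\Big\{q\in[0,\mu/\epsilon]:\ \sum_{i\in\ell}|q_i-\mu_i|\le1\ \text{ for every line }\ell\Big\}.
$$

Each line has load at most $C$, each union of $L$ lines has load at most $LC$, and each customer outside $X$ has load at most 1. Hence Lemma 3 applies.

Let $h$ be a model with $d\log s\le u$ and distortion at most $\alpha$. Then $h(U)\le Q$ for every union $U$ of $L$ lines. Fix the indicators outside $X$ to zero, and let $T$ be given by Proposition 1. The vector $z=\mathbf 1_T/\lambda$ satisfies $0\le z_i\le1$, $z(\ell)\le1$ for every line, and $z(T)\ge\tau$. Since $\mu_i/\epsilon=\mu_i+1$ on $X$, we have $\mu+z\in\mathcal D$. Lemma 3 gives $\alpha Q\ge\rho(T)\ge\tau$, and (5) proves the claim.

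*(ii)* Among the customers outside $X$, designate one customer $i_\ell$ for each line $\ell$ and one further customer $o$. Set $\mu_i=\epsilon$ for $i\ne o$, and

$$
\mu_o=L\big(C-\epsilon(b+1)\big)=\epsilon L(C-1)+L(1-\epsilon)>0.\tag{6}
$$

The vector $\mu$ satisfies the equations

$$
q(\ell)+q_{i_\ell}+q_o/L=C\qquad\text{for every line }\ell.\tag{7}
$$

Apply Lemma 2 to these equations with $\eta=1$. If $U$ is the union of $\ell_1,\dots,\ell_L$, then summing (7) over these lines gives $q(U)+q_o\le LC$ for all $q\in\mathcal D_0$. Thus $\rho(U\cup\{o\})\le Q$. In particular, each line and the singleton $\{o\}$ have load at most $Q$. Every other customer has load at most 1, so Lemma 3 applies.

Let $h$ be a model with $d\log s\le u$ and distortion at most $\alpha$. Fix the indicator of $o$ to one and all other indicators outside $X$ to zero. By Lemma 3, the resulting model on $X$ satisfies the hypothesis of Proposition 1. We obtain a set $T$ as in that proposition with $h(T\cup\{o\})\le Q$.

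With $z=\mathbf 1_T/\lambda$ as before, define

$$
q_i=z_i\ \ (i\in X),\qquad q_{i_\ell}=1-z(\ell),\qquad q_o=L(C-1),
$$

and let $q_i=\mu_i$ for all remaining customers. This vector satisfies (7). Its coordinates other than $q_o$ lie in $[0,1]$, and (6) gives $0\le q_o\le\mu_o/\epsilon$. Hence $q\in\mathcal D_0$. Lemma 3 and $\tau\ge4L$ now give

$$
\alpha Q\ge\rho(T\cup\{o\})\ge L(C-1)+\tau=Q+\tau-L-1\ge Q+\tau/2.
$$

The claim follows from (5). ∎

**Proof of Corollary 1.** For (i), we have $\Gamma=\sqrt n$. Take $u=\lfloor\sqrt c\,n^{\delta/2}/(2\log n)\rfloor$, so that $\Lambda\le cn^\delta/4$. On the instances of Theorem 3, a model with $d\log s\le u$ has distortion at least $4(\sqrt n-1)n^{-\delta}>n^{1/2-\delta}$.

For (ii), take $u=\lfloor\sqrt c\,n^{1/4}/\log n\rfloor$. Since $\Gamma>1$, Theorem 3(ii) shows that a model with $d\log s\le u$ has distortion greater than 1.

In both cases, a model with the stated distortion must have $s>2^{u/d}$. ∎
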